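# Signal Recovery on Graphs: The Logarithmic Value of Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares active sampling with experimentally designed sampling on arbitrary graphs. The signals are bounded and have small variation across edges, measured by total variation, by the Laplacian quadratic form, or by any convex penalty between the two. We show that if an active strategy attains maximum risk $\varepsilon$ with $m$ noisy samples, then a design fixed in advance attains maximum risk $O(\varepsilon\log m)$ with $O(m\log^5 m)$ samples, provided $\varepsilon$ is at least inverse polynomial in $m$. The constants do not depend on the graph, its size, its weights or the penalty. Feedback therefore never improves the exponent in the rate of convergence. The logarithm is necessary up to a $\log\log m$ factor: on unions of hypercubes, two rounds of sampling beat every design with $m^{5/4}$ samples by a factor of order $\log m/\log\log m$. The proof identifies one isoperimetric quantity that governs the minimax risk of both strategies on every graph.

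## I. Introduction

Readings in a sensor network and labels on a similarity graph are examples of graph signals [1]. Observing a node is often costly, so one observes a few nodes and infers the others. The nodes can be chosen from the graph alone, which is experimentally designed sampling. They can also be chosen one at a time in response to earlier observations, which is active sampling.

Chen, Varma, Singh and Kovačević [2] asked whether the second strategy is fundamentally better than the first. For approximately bandlimited signals, they gave a minimax lower bound common to both strategies, with matching upper bounds on two types of graphs. A common lower bound settles the question only where it is attained. Their spectral model is also poorly suited to signals with sharp boundaries, for which feedback seems most promising.

For such signals, earlier work points both ways. Feedback improves the rate for piecewise constant functions with regular boundaries [3], and several algorithms on graphs use it to locate boundaries [4], [5]. For noiseless binary labels with a small cut on a tree, however, a query set chosen in advance is optimal up to constants [6]; that paper leaves general graphs open. Convexity of the signal class does not decide the matter. Heinrich [7] found convex symmetric classes on which feedback gains a polynomial factor over all randomized designs; see [8] for a survey. The label selection methods of [9], [10] work on general graphs, but optimize an upper bound on the error. The minimax rates in [11], [12] assume that every node is observed and that the graph is a grid or has prescribed eigenvalue growth.

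In this paper, we answer the question on every graph for classes defined by a convex, at most quadratic penalty on edge differences. Let $R_{\rm a}(m)$ and $R_{\rm e}(m)$ be the minimax risks of active and experimentally designed sampling. At any fixed positive noise level, we prove
$$
R_{\rm e}(Cm\log^5m)\ \le\ C\log m\cdot R_{\rm a}(m).
$$
The number of nodes does not appear, even in a logarithm. We know of no earlier comparison of this kind for total variation on general graphs.

**Contributions.** We establish
- a minimax lower bound for active sampling on every graph, in terms of an isoperimetric index;
- a recovery strategy without feedback that attains this bound up to logarithms;
- the resulting comparison of the two strategies; and
- graphs on which the logarithmic gain occurs, up to a $\log\log m$ factor.

**Outline of the paper.** Section II fixes notation, and Section III defines the model. Section IV states the lower bound, and Section V gives the recovery strategy. Section VI combines them and examines sharpness. Section VII concludes. The longer proofs are in the Appendices.

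## II. Signal Processing on Graphs

Let $G=(\mathcal V,\mathcal E)$ be a finite undirected graph. A graph signal is a function $x:\mathcal V\to\mathbb R$. We fix positive node weights $\mu_i$ that sum to one and write
$$
\|x\|^2=\sum_i\mu_i\,x(i)^2 .
$$
Uniform weights give the mean square error. A *sampling score* is a probability vector $\pi$ on $\mathcal V$. Logarithms are natural unless a base is shown. The letters $C,c$ denote positive absolute constants that may change from line to line. A noninteger sample budget is rounded down.

| Symbol | Description |
|---|---|
| $S(x)$ | variation of $x$ |
| $\mathcal F$ | signal class |
| $m,\ \sigma$ | number of samples, noise level |
| $\pi$ | sampling score |
| $R_{\rm e},\ R_{\rm a}$ | minimax risks without and with feedback |
| $\Lambda(m)$ | hiding index |

*Table I: Main symbols.*

## III. Problem Formulation

### A. Graph Signal Model

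**Definition 1.** An *edge penalty* is a convex function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$ such that $\varphi(t)/t^2$ is nonincreasing. Given a penalty $\varphi_{ij}$ for each edge, the *variation* and the signal class are
$$
S(x)=\sum_{\{i,j\}\in\mathcal E}\varphi_{ij}\big(|x(i)-x(j)|\big),\qquad
\mathcal F=\{x\in[-1,1]^{\mathcal V}:S(x)\le1\}.
$$

The choice $\varphi_{ij}(t)=w_{ij}t^p$ with $1\le p\le2$ includes weighted total variation and the Laplacian quadratic form. Huber penalties are also allowed. Other bounds on the amplitude or the variation reduce to Definition 1 by rescaling. The class $\mathcal F$ is compact, convex and symmetric.

Every edge penalty is nondecreasing. For $a\ge0$ and $t_0>0$, it satisfies
$$
\varphi(at)\le\max(a,a^2)\,\varphi(t),\tag{1}
$$
$$
\varphi\Big(\sqrt{\textstyle\sum_kt_k^2}\Big)\le\sum_k\varphi(t_k),\tag{2}
$$
$$
\varphi(t)\le\varphi(t_0)\,(1+t^2/t_0^2).\tag{3}
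$$
Convexity gives (1) for $a\le1$. The remaining claims follow from the monotonicity of $\varphi(t)$ and of $\varphi(t)/t^2$.

### B. Sampling & Recovery Strategies

A strategy chooses nodes $i_1,\dots,i_m$, with repetitions allowed, and observes
$$
y_t=x(i_t)+\sigma z_t .
$$
The $z_t$ are independent standard Gaussian variables, and $\sigma\ge0$. The strategy knows $\mathcal F$, $\mu$ and $\sigma$, and it returns an estimate $x^*$.

- In *experimentally designed sampling*, the sequence of nodes is drawn from a distribution fixed before any observation. As in [2], the design may be random.
- In *active sampling*, $i_t$ may also depend on $y_1,\dots,y_{t-1}$.

The risks $R_{\rm e}(m)$ and $R_{\rm a}(m)$ are the infima of $\sup_{x\in\mathcal F}\mathbb E\|x^*-x\|^2$ over the respective strategies. Clearly $R_{\rm a}(m)\le R_{\rm e}(m)\le1$. **We seek a converse inequality that holds uniformly over all graphs.**

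## IV. Fundamental Limits of Sampling Strategies

A nonnegative signal can escape detection because few samples land on it, or because it is low relative to the noise. For $u\in[0,1]^{\mathcal V}$, put
$$
\kappa(u)=\min\{1,\|u\|_\infty^2/\sigma^2\},
$$
with $\kappa(u)=1$ when $\sigma=0$.

**Definition 2.** A signal $u\in[0,1]^{\mathcal V}$ is *hidden* from $(\pi,m)$ when
$$
S(u)\le1\quad\text{and}\quad m\,\kappa(u)\,\pi(\operatorname{supp}u)\le1 .
$$
The *hiding index* $\Lambda(m)$ is the infimum of all $\lambda>0$ for which some sampling score $\pi$ satisfies
$$
\|u\|^2\le\lambda\big(S(u)+\pi(\operatorname{supp}u)\big)\quad\text{for every $u$ hidden from $(\pi,m)$.}\tag{4}
$$

For total variation and a multiple of an indicator, (4) bounds the size of a rarely sampled set in terms of its cut. It is thus an isoperimetric inequality for small sets. Constant signals show that
$$
\Lambda(m)\ge\min\{1,\sigma^2/m\}.\tag{5}
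$$

As an example, take a path with $\varphi_{ij}(t)=t$, $\sigma=1$, and uniform $\mu$ and $\pi$. A hidden signal of height $h$, supported on a fraction $a$ of the nodes, has $\|u\|^2\le h^2a\le1/m$. It also has $S(u)+a\ge h$. Hence $\Lambda(m)\le\sup_h\min\{h^2,1/(mh)\}=m^{-2/3}$, the classical rate for bounded variation.

**Theorem 1.** For every graph, all edge penalties, every $\sigma\ge0$ and every $m\ge1$,
$$
R_{\rm a}(m)\ \ge\ \frac{\Lambda(32m)}{512}.
$$

The proof is in Appendix A. Duality gives a weighted family of signals that is spread thinly over all nodes. We switch these signals on independently, so that finding one does not help in finding the others.

## V. Recovery Strategy

We next show that (4) alone suffices for recovery without feedback. Fix $\delta=10^{-10}$; no constant in this paper is optimized. For an integer $n\ge2$, let $\ell(n)$ be the least positive integer $\ell$ with
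$$
1024\,n^2\ell\,e^{-\delta\ell/7}\le1.\tag{6}
$$
Then $\ell(n)\le C\log n$.

### A. Algorithm

The building block is an averaging filter that separates the nodes where a signal equals one from those where it vanishes. For $f\in[0,1]^{\mathcal V}$ and a matrix $Y$, let
$$
\operatorname{Err}(f,Y)=\sum_{i:\,f(i)\in\{0,1\}}\mu_i\big(f(i)-(Yf)(i)\big)^2 .
$$

**Lemma 1.** Let $S'$ be a variation, $\pi$ a sampling score, $M\ge1$ and $A>0$. Suppose that every $u\in[0,1]^{\mathcal V}$ with $S'(u)\le1$ and $\pi(\operatorname{supp}u)\le1/M$ satisfies
$$
\|u\|^2\le A\big(S'(u)+\pi(\operatorname{supp}u)\big).\tag{7}
$$
Let $s>0$, let $n\ge\max(M,2)$ be an integer, and put $\ell=\ell(n)$ and $B=64n\ell$. Then there are a sampling score $\tilde\pi$ and a nonnegative matrix $Y$, with row sums at most one and $Y_{ij}\le B\tilde\pi_j$, such that
$$
\operatorname{Err}(f,Y)\le\delta\|f\|^2+400(A\ell+s)S'(f)+16A\,\pi(\operatorname{supp}f)+\frac{8sM}{n}\tag{8}
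$$
for all $f\in[0,1]^{\mathcal V}$ with $\|f\|^2\le s$.

The bound $Y_{ij}\le B\tilde\pi_j$ allows each entry of $Yf$ to be estimated from about $B$ draws from $\tilde\pi$. We use one filter for each dyadic height of the residual.

Let $m\ge3$, $\Lambda(m)<\lambda\le1$ and $L=\log(m/\lambda)$. Let $\pi$ satisfy (4). The set of heights is
$$
\mathcal H=\{h=2^{-k}:k\ge0,\ \delta^2h^2>\lambda\},
$$
so $|\mathcal H|\le L$. For $h\in\mathcal H$, set
$$
\kappa_h=\min\{1,\delta^2h^2/\sigma^2\},\quad M_h=m\kappa_h,\quad A_h=\frac{\lambda}{\delta^2h^2},\quad S_h(u)=S(\delta hu).
$$
Applying (4) to $\delta hu$ gives (7) for $(S_h,M_h,A_h)$. Moreover $M_h>1$, since otherwise $u\equiv1$ would give $\delta^2h^2\le\lambda$. Put
$$
n_h=\lceil M_hL/\delta\rceil,\quad B_h=64n_h\ell(n_h),\quad J_h=\lceil500B_hL\rceil,\quad T_h=1+\lfloor256\sigma^2/h^2\rfloor .
$$
Let $\tau:\mathbb R\to[0,1]$ equal one on $[1,2]$, vanish outside $(1/2,5/2)$, and be linear in between. It is $2$-Lipschitz.

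**Algorithm 1.** Let $r_k=(15/16)^k$. There is one stage for each $k\ge0$ with $r_k^2\ge C_1\lambda\log(mL)$, where $C_1$ is a large absolute constant.

*Sampling.* For each stage $k$ and each $h\in\mathcal H$, take $(\tilde\pi,Y)$ from Lemma 1 with parameters $S_h,M_h,A_h,n_h$ and $s=4r_k^2/h^2$. Draw nodes $j_1,\dots,j_{J_h}$ independently from $\tilde\pi$. Measure each $T_h$ times, and record the averages $\bar y_1,\dots,\bar y_{J_h}$.

*Recovery.* Start from $x^{(0)}=0$. In stage $k$, use the filter and samples of $(k,h)$ to compute
$$
Z_{h,\pm}(i)=\frac1{J_h}\sum_{t=1}^{J_h}\frac{Y_{ij_t}}{\tilde\pi_{j_t}}\,
\tau\!\left(\pm\frac{\bar y_t-x^{(k)}(j_t)}{h}\right),
\qquad g_{h,\pm}=\mathbf 1\{Z_{h,\pm}>1/2\}.
$$
Let $x^{(k+1)}$ be the projection of $x^{(k)}+w$ onto $\mathcal F$ in the norm $\|\cdot\|$, where
$$
w=\frac14\sum_{h\in\mathcal H}h\,(g_{h,+}-g_{h,-}).
$$
Return the last iterate.

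The radii $r_k$ are deterministic. All sampling scores are therefore fixed before the first measurement, and only the recovery is iterative.

### B. Statistical Analysis

**Theorem 2.** Let $m\ge3$, $\Lambda(m)<\lambda\le1$ and $L=\log(m/\lambda)$. Algorithm 1 uses at most $CmL^5$ experimentally designed samples, and
$$
\sup_{x\in\mathcal F}\mathbb E\|x^*-x\|^2\le C\lambda\log(mL).
$$

Lemma 1 is proved in Appendix B and Theorem 2 in Appendix C. The main step shows that a random signal which no filter can predict may be split into hidden pieces. The splitting multiplies the variation by $O(\ell)$, and this is the only logarithm lost in the risk. Summing over the heights costs a constant, because each edge meets at most six layers of the residual.

### C. Relation to Earlier Techniques

The reweighting in $Z_{h,\pm}$ is that of the sampled projection estimator in [2]. Refining a residual with fresh random samples is familiar from Monte Carlo approximation [13]. Decomposing a function by heights is the truncation method for Sobolev inequalities [14]. Our splitting is a continuous version of min-wise hashing [15]. It plays the role of the orthogonal separators of [16] and of the localization in higher-order Cheeger inequalities [17]. The version needed here controls all edge penalties at once and produces pieces of bounded height.

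## VI. Optimal Rates of Convergence

### A. Arbitrary Graphs

The two bounds combine into the main result.

**Theorem 3.** There is an absolute constant $C$ with the following property. Take any graph, node weights, edge penalties and noise level $\sigma\ge0$. Let $m\ge3$ and $0<\varepsilon\le1$, and put $L=\log(m/\varepsilon)$. If $R_{\rm a}(m)\le\varepsilon$, then
$$
R_{\rm e}(CmL^5)\ \le\ C\varepsilon\log(mL).
$$

*Proof.* Let $\lambda=513\varepsilon$. If $\lambda>1$, the zero estimate suffices. Otherwise Theorem 1 gives $\Lambda(32m)<\lambda$, and Theorem 2 applies with $32m$ in place of $m$. ∎

**Corollary 1.** Let $a>0$.
- If $m\ge3$ and $\sigma\ge m^{-a}$, then $R_{\rm e}(C_am\log^5m)\le C_a\log m\cdot R_{\rm a}(m)$, where $C_a$ depends only on $a$.
- For any $\sigma\ge0$, if $R_{\rm a}(m)\le bm^{-a}$ for all $m$, then $R_{\rm e}(m)\le C_{a,b}\,m^{-a}\log^{5a+1}m$ for all $m\ge3$, where $C_{a,b}$ depends only on $a$ and $b$.

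*Proof.* In the first case, Theorem 1 and (5) give $R_{\rm a}(m)\ge cm^{-2a-1}$. Apply Theorem 3 with $\varepsilon=R_{\rm a}(m)$. In the second case, apply it with $\varepsilon=\min(1,bm^{-a})$ and solve for the sample size. ∎

In particular, small total variation alone cannot produce the faster rates of [3], whatever the graph. Those rates use the additional regularity of the boundary.

### B. Unions of Hypercubes

The factor $\log m$ cannot be replaced by a constant, even when the design has polynomially more samples.

**Theorem 4.** For infinitely many $m$, there is a graph with uniform node weights and a total variation penalty such that, for every $0\le\sigma\le1$,
$$
R_{\rm e}(m^{5/4})\ \ge\ c\,\frac{\log m}{\log\log m}\,R_{\rm a}(m),\qquad R_{\rm e}(m^{5/4})>0 .
$$
The gain is achieved by an active strategy with two rounds.

The proof is in Appendix D. The first round finds the few cubes on which the signal has appreciable variance, and the second round samples only those. This allocation follows Heinrich [7]. Its analysis here uses a Fourier entropy bound of Kelman, Kindler, Lifshitz, Minzer and Safra [18].

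### C. Discussion

Theorem 3 depends on each penalty involving only two nodes. It fails for hypergraph total variation [19], as the following adaptation of the mixed-norm example in [7] shows.

Take $K=t^2$ disjoint hyperedges of $K$ nodes each, uniform $\mu$ and $\sigma=0$. Require $\sum_kc_k\le1$, where $c_k$ is the maximum minus the minimum of $x$ on hyperedge $k$. A design with $K^2/4$ samples gives some hyperedge at most $K/4$ samples in expectation. Independent values $\pm1/2$ on that hyperedge force risk at least $3/(16K)$.

An active strategy can take $t$ uniform samples from each hyperedge, and then read in full those whose observed range exceeds $1/t$. This uses at most $m=2t^3$ samples. On every other hyperedge it predicts one of the observed values. A fresh uniform node falls outside the observed range with probability at most $2/(t+1)$. The risk is therefore at most
$$
\frac1K\sum_k\Big(\frac{c_k}{t}+\frac{2c_k^2}{t+1}\Big)\le\frac3{tK},
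$$
and feedback gains a factor of order $m^{1/3}$.

## VII. Conclusions

On every graph, the hiding index governs both active and experimentally designed sampling of bounded signals with small variation. When the target risk is at least inverse polynomial in $m$, feedback reduces it by at most a factor of order $\log m$, after polylogarithmic oversampling. For total variation, a factor of order $\log m/\log\log m$ occurs.

We have not closed the $\log\log m$ gap between these bounds or optimized the oversampling. The filters come from a minimax argument, and we do not claim that they can be computed in polynomial time. Superquadratic penalties and general spectral classes, including the approximately bandlimited class of [2], lie outside Definition 1.

## Appendices

### A. Proof of Theorem 1

Let $0<\lambda<\Lambda(32m)$; if there is no such $\lambda$, there is nothing to prove.

**A weighted family.** For nonzero $u\in[0,1]^{\mathcal V}$ with $S(u)\le1$, define
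$$
\Phi(u,\pi)=\|u\|^2\big(2-32m\,\kappa(u)\pi(\operatorname{supp}u)\big)-\lambda\big(S(u)+\pi(\operatorname{supp}u)\big).
$$
For every $\pi$, some $u$ hidden from $(\pi,32m)$ violates (4), and then $\Phi(u,\pi)>0$. Since $\Phi$ is affine in $\pi$ and the simplex is compact, finitely many $u$ suffice for all $\pi$. The minimax theorem gives weights $\omega_u\ge0$ on these signals with $\sum_u\omega_u\Phi(u,\pi)>0$ for every $\pi$.

Rescale the weights so that $W:=\sum_u\omega_u\|u\|^2=\lambda/8$. Taking $\pi$ to be the point mass at any node $i$ gives
$$
\sum_u\omega_uS(u)\le\frac14,\qquad
\sum_{u:\,u(i)>0}\omega_u\le\frac14,\qquad
\sum_{u:\,u(i)>0}\omega_u\kappa(u)\|u\|^2\le\frac{W}{16m}.\tag{9}
$$

**The random signal.** Let $\eta_u$ be independent Poisson variables with means $\omega_u$. Write $\eta+u$ for the vector obtained by increasing $\eta_u$ by one. Put
$$
x_\eta=\tfrac12\max\{u:\eta_u\ge1\},
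$$
where the maximum is pointwise and an empty maximum is zero. An edge difference of a maximum is at most the largest edge difference of its terms. Thus (1) gives $S(x_\eta)\le\frac12\sum_u\eta_uS(u)$.

On the event $\Gamma=\{\sum_u\eta_uS(u)\le1\}$, the signal $x_\eta$ and all signals $x_{\eta+u}$ belong to $\mathcal F$. By (9),
$$
\mathbb P(\Gamma^c)\le\tfrac14,\qquad\mathbb P(x_\eta(i)>0)\le\tfrac14\quad\text{for all }i.\tag{10}
$$

**Upper bounds on local errors.** Fix an active strategy with maximum risk $R$. Let
$$
Q(\eta,u)=\{i:u(i)>0,\ x_\eta(i)=0\}.
$$
On this set, $x_\eta=0$ and $x_{\eta+u}=u/2$. Let $e_0(\eta,u)$ and $e_1(\eta,u)$ be the expected squared errors on $Q(\eta,u)$ when the signal is $x_\eta$ and $x_{\eta+u}$, respectively. We claim that
$$
\sum_u\omega_u\,\mathbb E[\mathbf 1_\Gamma(e_0+e_1)]\le2R.\tag{11}
$$
The $e_0$ terms sum to at most $R$ by the second bound in (9).

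For the $e_1$ terms, use the Poisson identity $\omega_u\mathbb EF(\eta+u)=\mathbb E[\eta_uF(\eta)]$. It turns their sum into
$$
\mathbb E\sum_{u:\,\eta_u\ge1}\eta_u\,\mathbf 1_\Gamma(\eta-u)\,e_1(\eta-u,u).
$$
The set $Q(\eta-u,u)$ is empty unless $\eta_u=1$, and these sets are disjoint for distinct $u$. All the errors refer to the same signal $x_\eta$, which lies in $\mathcal F$ if any indicator is nonzero. The sum is therefore at most $R$, proving (11).

**Lower bounds on local errors.** Let $t(\eta,u)$ be the total variation distance between the laws of the transcript under $x_\eta$ and $x_{\eta+u}$. The transcript includes the strategy's randomness. Le Cam's two-point bound gives
$$
e_0+e_1\ge\tfrac18\|u\mathbf 1_{Q(\eta,u)}\|^2\,\big(1-t(\eta,u)\big).\tag{12}
$$

Let $\nu(\eta,u)$ be the expected number of samples in $\operatorname{supp}u$ under $x_\eta$. The two runs can be coupled until the first such sample, so $t^2\le t\le\nu$. When $\sigma>0$, the chain rule for relative entropy and Pinsker's inequality give $t^2\le\nu\|u\|_\infty^2/(16\sigma^2)$. Hence $t^2\le\kappa(u)\nu$.

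For fixed $\eta$, the expected sample counts of the nodes sum to $m$ and do not depend on $u$. The third bound in (9) thus gives $\sum_u\omega_u\|u\|^2t^2\le W/16$. By the Cauchy–Schwarz inequality,
$$
\sum_u\omega_u\|u\|^2\,t(\eta,u)\le W/4.\tag{13}
$$

Finally,
$$
\mathbf 1_\Gamma\|u\mathbf 1_Q\|^2(1-t)\ \ge\ \|u\|^2-\|u\|^2\mathbf 1_{\Gamma^c}-\|u\mathbf 1_{\{x_\eta>0\}}\|^2-\|u\|^2t .
$$
Multiply by $\omega_u$, sum and take expectations. By (10) and (13), each subtracted term contributes at most $W/4$. Now (11) and (12) give $2R\ge W/32=\lambda/256$. Letting $\lambda$ increase to $\Lambda(32m)$ completes the proof. ∎

### B. Proof of Lemma 1

We first show how to split a random signal into pieces.

**Lemma 2.** Let $f$ be a random element of $[0,1]^{\mathcal V}$ with finitely many values. Put $q_i=\mathbb Ef(i)^2$ and $\rho_{ij}=\mathbb E(f(i)-f(j))^2$. For every integer $\ell\ge1$, there is a finite measure $\Omega$ on nonzero signals $u\in[0,1]^{\mathcal V}$ such that, for all nodes $i,j$:

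(a) $\Omega\{u(i)=1\}=q_i$ and $\Omega\{u(i)>0\}=4q_i$;

(b) if $\rho_{ij}\ge\delta q_i>0$, then $\Omega\{u(i)=1,\ u(j)>0\}\le2e^{-\delta\ell/7}$;

(c) for every edge penalty $\varphi$,
$$
\int\varphi(|u(i)-u(j)|)\,d\Omega\le140\,\ell\;\mathbb E\varphi(|f(i)-f(j)|).
$$

*Proof.* **A random unit vector.** Take independent copies $f_1,f_2,\dots$ of $f$, and define
$$
X_t(i)=\sin f_t(i)\prod_{t'<t}\cos f_{t'}(i).
$$
If $q_i>0$, telescoping gives $\sum_tX_t(i)^2=1$ almost surely.

Fix $i,j$ with $q_i,q_j>0$. Put $\Delta_t=|f_t(i)-f_t(j)|$ and $P_t=\prod_{t'<t}\cos f_{t'}(i)\cos f_{t'}(j)$. Since $P_t\cos\Delta_t=P_{t+1}+X_t(i)X_t(j)$, we have
$$
\zeta:=1-\sum_tX_t(i)X_t(j)=\sum_tP_t(1-\cos\Delta_t)\in[0,1].\tag{14}
$$
The variables $P_t$ and $\Delta_t$ are independent. Using $0.4a^2\le1-\cos a\le0.5a^2$ on $[0,1]$, we get
$$
\mathbb E\zeta=\frac{\mathbb E(1-\cos\Delta_1)}{1-\mathbb E[\cos f(i)\cos f(j)]}\ge\frac{0.8\,\rho_{ij}}{q_i+q_j}.
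$$
Also $q_j\le2q_i+2\rho_{ij}$. If $\rho_{ij}\ge\delta q_i$, then $q_i+q_j\le5\rho_{ij}/\delta$, and so
$$
\mathbb E\zeta\ge\delta/7.\tag{15}
$$

Next, $\sqrt{\cos a\cos a'}\le1-0.2(a^2+a'^2)$ on $[0,1]^2$. Hence $\sum_t\mathbb E\sqrt{P_t}\le5/(q_i+q_j)$. By (14), (2) and (1),
$$
\mathbb E\varphi(\sqrt\zeta)\le\sum_t\mathbb E\big[\sqrt{P_t}\,\varphi(\Delta_t)\big]\le\frac{5\,\mathbb E\varphi(\Delta_1)}{q_i+q_j}.\tag{16}
$$

**The pieces.** Take independent copies $X^1,\dots,X^\ell$ of $X$, and an independent copy $f_0$ of $f$. For $z\in\{1,2,\dots\}^\ell$, let
$$
a_z(i)=f_0(i)\prod_{k=1}^\ell X^k_{z_k}(i).
$$
Let $\zeta_k$ be the variable (14) for $X^k$, with $\zeta_k=0$ if $q_iq_j=0$. Almost surely,
$$
\sum_za_z(i)^2=f_0(i)^2,\qquad
\sum_za_z(i)a_z(j)=f_0(i)f_0(j)\prod_k(1-\zeta_k).\tag{17}
$$
These identities also hold if $q_i=0$, because then $f_0(i)=0$.

Let $\psi(t)=\min\{1,(2t-1)_+\}$. For $\xi>0$, put $u_{z,\xi}(i)=\psi(a_z(i)/\sqrt\xi)$. For a set $\mathcal U$ of nonzero signals, define
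$$
\Omega(\mathcal U)=\mathbb E\sum_z\int_0^\infty\mathbf 1\{u_{z,\xi}\in\mathcal U\}\,d\xi .
$$

We have $u_{z,\xi}(i)=1$ exactly when $\xi\le a_z(i)^2$, and $u_{z,\xi}(i)>0$ exactly when $\xi<4a_z(i)^2$. This proves (a) and the finiteness of $\Omega$. Statement (b) is trivial if $q_j=0$. Otherwise it follows from (15), (17) and
$$
\min\{a_z(i)^2,4a_z(j)^2\}\le2a_z(i)a_z(j).
$$

**The variation.** For $a\ge a'\ge0$,
$$
\int_0^\infty\big(\psi(a/\sqrt\xi)-\psi(a'/\sqrt\xi)\big)^2d\xi\le16(a-a')^2.\tag{18}
$$
Indeed, if $a'<a/2$, the integral is at most $4a^2\le16(a-a')^2$. Otherwise the integrand is at most $4(a-a')^2/\xi$ and vanishes outside $(a^2/4,4a^2)$, and $4\log16<16$.

Condition on $f_0,X^1,\dots,X^\ell$. Put $b=f_0(i)^2+f_0(j)^2\le2$ and $\Delta_0=|f_0(i)-f_0(j)|$. By (17),
$$
H^2:=\sum_z(a_z(i)-a_z(j))^2\le\Delta_0^2+b\sum_k\zeta_k .
$$
We may assume $H>0$, which implies $b>0$. The pairs $(z,\xi)$ with $u_{z,\xi}(i)\ne u_{z,\xi}(j)$ have total measure at most $4b$. Apply (3) on this set with $t_0=H/\sqrt b$, and then use (18), (2) and (1):
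$$
\begin{aligned}
\sum_z\int_0^\infty\varphi(|u_{z,\xi}(i)-u_{z,\xi}(j)|)\,d\xi
&\le20b\,\varphi(H/\sqrt b)\\
&\le40\,\varphi(\Delta_0)+20b\sum_k\varphi(\sqrt{\zeta_k}).
\end{aligned}
$$
The variable $b$ is independent of the $\zeta_k$ and has mean $q_i+q_j$. By (16), the expectation is at most $(40+100\ell)\,\mathbb E\varphi(\Delta_0)$. This proves (c). ∎

*Proof of Lemma 1.* The admissible pairs $(\tilde\pi,Y)$ form a compact convex set, and $\operatorname{Err}(f,Y)$ is continuous and convex in $Y$. Suppose every pair violated (8) for some $f$. By compactness, finitely many $f$ would witness all the violations. By the minimax theorem, one distribution on these $f$ would then violate (8) in expectation for every pair.

It therefore suffices to fix a finitely supported random $f$ with $\|f\|^2\le s$, and to find a pair for which (8) holds in expectation. Let $q_i,\rho_{ij}$ be as in Lemma 2, and put
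$$
\theta=\mathbb ES'(f),\qquad\theta'=\mathbb E\pi(\operatorname{supp}f).
$$
Since $\sum_i\mu_iq_i\le s$, there is a sampling score with
$$
\tilde\pi_i\ge\tfrac12(\pi_i+\mu_iq_i/s).\tag{19}
$$

Let $\mathcal B_i=\{j:\rho_{ij}<\delta q_i\}$. Call a node $i$
- *rare* if $q_i\le1/(8n)$;
- *covered* if it is not rare and $\tilde\pi(\mathcal B_i)\ge1/B$; and
- *isolated* otherwise.

For covered $i$, let row $i$ of $Y$ be $\tilde\pi$ conditioned on $\mathcal B_i$. Let all other rows vanish. This pair is admissible. By Jensen's inequality, the covered nodes contribute at most $\delta\,\mathbb E\|f\|^2$ to $\mathbb E\operatorname{Err}(f,Y)$. Every other node contributes $\mu_i\mathbb P(f(i)=1)\le\mu_iq_i$.

We will use a form of (7) that needs no bound on $S'(u)$. If $\pi(\operatorname{supp}u)\le1/M$ and $s'>0$, then
$$
\min\{\|u\|^2,s'\}\le(A+s')S'(u)+A\,\pi(\operatorname{supp}u).\tag{20}
$$
This follows from (7) when $S'(u)\le1$, and is immediate otherwise.

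**Rare nodes.** Take independent copies $f_0,\dots,f_n$ of $f$, and set
$$
v_k=\Big(f_k-\max_{l\ne k}f_l\Big)_+ .
$$
These signals are identically distributed and have disjoint supports. Thus $\mathbb E\pi(\operatorname{supp}v_0)\le1/n$, and $\pi(\operatorname{supp}v_0)>1/M$ has probability at most $M/n$.

Across any edge $\{i,j\}$, at most two of the $v_k$ change. Each changes by at most $2\max_l|f_l(i)-f_l(j)|$. By (1), $\sum_kS'(v_k)\le8\sum_lS'(f_l)$, so $\mathbb ES'(v_0)\le8\theta$. Since $0\le v_0\le f_0$, (20) with $s'=s$ gives
$$
\mathbb E\|v_0\|^2\le8(A+s)\theta+A\theta'+sM/n .
$$

At a rare node, $\mathbb P(\max_{l\ge1}f_l(i)>1/2)\le4nq_i\le1/2$. Hence $\mathbb Ev_0(i)^2\ge\mathbb P(f(i)=1)/8$. The rare nodes therefore contribute at most
$$
64(A+s)\theta+8A\theta'+8sM/n.\tag{21}
$$

**Isolated nodes.** Let $\mathcal I$ be the set of isolated nodes, and take $\Omega$ from Lemma 2. For $i\in\mathcal I$, parts (a) and (b), together with (6) and $q_i>1/(8n)$, give
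$$
\int_{\{u(i)=1\}}\tilde\pi(\operatorname{supp}u)\,d\Omega\le\frac{q_i}{B}+2e^{-\delta\ell/7}\le\frac{2q_i}{B}.
$$
Call $u$ *small* if $\tilde\pi(\operatorname{supp}u)\le4/B$. Markov's inequality yields
$$
\Omega\{u(i)=1,\ u\text{ small}\}\ge q_i/2 .
$$

By (19), every small $u$ has $\pi(\operatorname{supp}u)\le8/B\le1/M$ and
$$
\mu(\mathcal I\cap\operatorname{supp}u)\le8n\sum_{j\in\operatorname{supp}u}\mu_jq_j\le\frac{64ns}{B}=\frac s\ell .
$$
Thus $\mu\{i\in\mathcal I:u(i)=1\}\le\min\{\|u\|^2,s/\ell\}$. Apply (20) with $s'=s/\ell$ and integrate over small $u$. Parts (a) and (c) give
$$
\frac12\sum_{i\in\mathcal I}\mu_iq_i\le\Big(A+\frac s\ell\Big)140\,\ell\theta+4A\sum_j\pi_jq_j\le140(A\ell+s)\theta+4A\theta' .
$$
Adding twice this bound to (21) and to the contribution of the covered nodes proves (8) in expectation. ∎

### C. Proof of Theorem 2

If $\mathcal H$ is empty, then $\lambda\ge\delta^2$ and the output zero satisfies the claim. Assume otherwise.

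Fix $x\in\mathcal F$ and a stage $k$, and condition on the earlier stages. Write $r=r_k$ and $d=x-x^{(k)}$, and suppose that $\|d\|\le r$. This holds for $k=0$. Since $\mathcal F$ is convex and symmetric, $d/2\in\mathcal F$.

**Layers of the residual.** Let $f_{h,\pm}=\tau(\pm d/h)$. If $f_{h,\pm}(i)>0$, then the sign is that of $d(i)$, and $\frac25|d(i)|<h<2|d(i)|$. At most three layers are therefore nonzero at any node. It follows that $\|f_{h,\pm}\|^2\le4r^2/h^2$, as Lemma 1 requires, and that
$$
\sum_{h,\pm}h^2\|f_{h,\pm}\|^2\le6r^2,\qquad\sum_{h,\pm}\pi(\operatorname{supp}f_{h,\pm})\le3 .
$$
Across an edge $\{i,j\}$, at most six layers change, and each $\delta hf_{h,\pm}$ changes by at most $2\delta|d(i)-d(j)|$. By (1),
$$
\sum_{h,\pm}S_h(f_{h,\pm})\le24\delta\,S(d/2)\le24\delta .
$$

Write $Y_h$ for the filter at height $h$. Multiply (8) by $h^2$ and sum. Since $\ell(n_h)\le C\log(mL)$, $M_h/n_h\le\delta/L$ and $|\mathcal H|\le L$,
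$$
\sum_{h,\pm}h^2\operatorname{Err}(f_{h,\pm},Y_h)\le(6+38400+64)\,\delta r^2+C\lambda\log(mL).\tag{22}
$$

**Sampling error.** The function $\tau$ is $2$-Lipschitz, and the rows of $Y_h$ sum to at most one. Hence
$$
|\mathbb EZ_{h,\pm}(i)-(Y_hf_{h,\pm})(i)|\le\frac{2\sigma}{h\sqrt{T_h}}\le\frac18 .
$$
The terms averaged in $Z_{h,\pm}(i)$ are independent, lie in $[0,B_h]$, and have mean at most one. Their variance is thus at most $B_h$. Bernstein's inequality gives
$$
\mathbb P\big(|Z_{h,\pm}(i)-\mathbb EZ_{h,\pm}(i)|\ge\tfrac18\big)\le2e^{-J_h/(134B_h)}\le\lambda^3.\tag{23}
$$

Call $g_{h,\pm}(i)$ *wrong* if $f_{h,\pm}(i)\in\{0,1\}$ and $g_{h,\pm}(i)\ne f_{h,\pm}(i)$. A wrong value requires either $|f_{h,\pm}(i)-(Y_hf_{h,\pm})(i)|\ge1/4$ or the event in (23). Let
$$
\Xi=\sum_{h,\pm}h^2\,\mu\{i:g_{h,\pm}(i)\text{ is wrong}\}.
$$
The first cause contributes at most $16$ times (22). The second contributes at most $3\lambda^3$ in expectation. By Markov's inequality, with probability at least $1-3\lambda^2$,
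$$
\Xi\le10^{-4}r^2+C\lambda\log(mL).\tag{24}
$$

**Contraction.** Let $w^\circ$ be the update obtained after correcting every wrong value. The difference $|w(i)-w^\circ(i)|$ is at most the largest height with a wrong value at $i$. Thus $\|w-w^\circ\|^2\le\Xi$.

Only layers that are positive at $i$ contribute to $w^\circ(i)$. So $w^\circ(i)$ is zero or has the sign of $d(i)$, and
$$
|w^\circ(i)|\le\tfrac14\big(2+1+\tfrac12\big)|d(i)|\le|d(i)| .
$$
If $|d(i)|\ge\min\mathcal H$, then some $h\in\mathcal H$ satisfies $h\le|d(i)|\le2h$, because $|d(i)|\le2$. The corresponding layer equals one at $i$, so $|w^\circ(i)|\ge|d(i)|/8$. Since $\min\mathcal H\le2\sqrt\lambda/\delta$, we obtain
$$
\|d-w\|\le\tfrac78r+2\sqrt\lambda/\delta+\sqrt\Xi .
$$
Under (24), and with $C_1$ large enough, this is at most $\frac{15}{16}r$. Projection onto $\mathcal F$ does not increase the distance to $x$. Hence $\|x-x^{(k+1)}\|\le r_{k+1}$.

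**Risk and sample size.** There are at most $1+8\log(1/\lambda)\le8/\lambda$ stages. All succeed with probability at least $1-24\lambda$, and then the squared error is below $C_1\lambda\log(mL)$. The squared error never exceeds $4$, so the risk bound follows.

Since $M_h>1$, we have $J_h\le Cm\kappa_hL^2\log(mL)\le Cm\kappa_hL^3$. Also $T_h\le257/\kappa_h$. There are at most $CL^2$ pairs $(k,h)$, so the total number of samples is at most $CmL^5$. ∎

### D. Proof of Theorem 4

Give $\{-1,1\}^d$ the uniform measure, and write $\hat f(U)$, $U\subseteq\{1,\dots,d\}$, for the Fourier–Walsh coefficients of $f$. Let $v^{\oplus a}$ be $v$ with coordinate $a$ flipped, and put
$$
I(f)=\sum_{a=1}^d\mathbb E_v\frac{|f(v)-f(v^{\oplus a})|}{2}.
$$
This is the total variation on the hypercube with edge weights $2^{-d}$. If $|f|\le1$, then
$$
\operatorname{Var}f\le\sum_U|U|\hat f(U)^2\le I(f).\tag{25}
$$

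We use [18, Theorem 1.3]. It states that, for every $b:\{-1,1\}^d\to\{0,1\}$ and every positive integer $D$,
$$
\sum_{|U|\le D}\hat b(U)^2\log\frac1{\hat b(U)^2}\le C\sum_{|U|\le D}|U|\log(|U|+1)\,\hat b(U)^2+C\sum_U|U|\,\hat b(U)^2.\tag{26}
$$

**Lemma 3.** Let $D\ge2$ be an integer, $Q=D^D$ and $|f|\le1$. The sum of $\hat f(U)^2$ over nonempty $U$ with $|U|>D$ or $|\hat f(U)|\le1/Q$ is at most $CI(f)/D$.

*Proof.* The sets with $|U|>D$ are handled by (25). Let $g$ be the part of $f$ on the sets with $1\le|U|\le D$ and $|\hat f(U)|\le1/Q$. Write $f=-1+\int_{-1}^1b_t\,dt$ with $b_t=\mathbf 1\{f>t\}$. Then $\int_{-1}^1 I(b_t)\,dt=I(f)$.

By (25) and (26), the coefficients of $b_t$ with $|U|\le D$ and $\hat b_t(U)^2\le1/Q$ have squared sum at most
$$
CI(b_t)\frac{\log(D+1)}{\log Q}\le\frac{CI(b_t)}{D}.
$$
The nonconstant coefficients with $\hat b_t(U)^2>1/Q$ have absolute sum at most $\sqrt Q\,I(b_t)$. Therefore
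$$
\langle b_t,g\rangle\le\|g\|\sqrt{CI(b_t)/D}+I(b_t)/\sqrt Q .
$$
Integrate over $t$, and use $\langle f,g\rangle=\|g\|^2$ and $\sqrt Q\ge D$. This gives $\|g\|^2\le\|g\|\sqrt{CI(f)/D}+I(f)/D$, and hence $\|g\|^2\le CI(f)/D$. ∎

**The graph.** For a large integer $D$, set
$$
Q=D^D,\qquad K=Q^{35},\qquad d=2^{2K^3+1},\qquad m=Q^7K^3=Q^{112}.
$$
Then $m^{5/4}=K^4$, and $D$ is of order $\log m/\log\log m$. Take $K$ disjoint copies of $\{-1,1\}^d$. Let $x_k$ be the restriction of $x$ to copy $k$, and let $S(x)=\sum_kI(x_k)$. The squared error on the graph is the average of the squared errors on the copies.

**Experimentally designed sampling.** A design with $K^4$ samples gives some copy at most $K^3$ samples in expectation. With probability at least $1/2$, that copy receives at most $2K^3$ samples. Choose $a$ uniformly from $\{1,\dots,d\}$. Let $x(v)=v_a$ on that copy and $x=0$ elsewhere, so that $S(x)=1$.

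Condition on a design with at most $2K^3$ samples in the copy. Even noiseless values reveal only which of at most $2^{2K^3}=d/2$ classes contains $a$. The functions $v\mapsto v_a$ are orthonormal, so the Bayes risk on the copy, given a class of size $c'$, is $1-1/c'$. Its average over $a$ is at least $1/2$. Hence
$$
R_{\rm e}(m^{5/4})\ge\frac1{4K}.\tag{27}
$$

**Active sampling.** In the first round, take $\lceil CK^2\log K\rceil$ uniform samples from each copy, and estimate its mean and variance. Since $|x|\le1$ and $\sigma\le1$ is known, Bernstein's inequality makes all these estimates accurate to $1/K$, with probability at least $1-K^{-2}$.

Select the copies whose estimated variance is at least $1/(2Q^2)$, keeping at most $4Q^2$ of them. By (25), the true variances sum to at most one. When the estimates are accurate, at most $4Q^2$ copies qualify, and every other copy has variance at most $Q^{-2}$. All nonconstant coefficients of an unselected copy are then at most $1/Q$ in absolute value.

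In the second round, take $\lceil CQ^4DK^3\rceil$ uniform samples from each selected copy. Estimate all coefficients with $1\le|U|\le D$ by empirical averages. There are at most $d^D$ of them per copy, and $\log d\le CK^3$. A sub-Gaussian tail bound and a union bound make all estimates accurate to $Q^{-2}$, with probability at least $1-K^{-2}$. For large $D$, the two rounds use at most
$$
CK^3\log K+CQ^6DK^3\le m
$$
samples.

On each copy, output the estimated mean. On the selected copies, add the Fourier terms whose estimated coefficients exceed $1/(2Q)$ in absolute value. Clip the result to $[-1,1]$.

Suppose all estimates are accurate. Every omitted coefficient is covered by Lemma 3. Every retained coefficient has $|\hat x_k(U)|\ge1/(4Q)$, so its squared error is at most $Q^{-4}\le16Q^{-2}\hat x_k(U)^2$. The squared error on copy $k$ is therefore at most
$$
K^{-2}+\frac{CI(x_k)}{D}+\frac{16I(x_k)}{Q^2}.
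$$
Averaging over the copies, and adding at most $8K^{-2}$ for the failure events, gives $R_{\rm a}(m)\le C/(KD)$. Together with (27), this proves the theorem. ∎
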